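\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,enumerate,fullpage,hyperref}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\E}{E}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\pmo}{\{-1,1\}}

\title{Learning decision trees from most product distributions\\ takes $\log\log n/\log\log\log n$ rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalai and Teng showed that polynomial-size decision trees can be learned from a randomly perturbed product distribution. Their algorithm discovers features in $\Theta(\log n)$ rounds, each of which measures statistics suggested by the round before. We ask how many rounds are really needed, and we determine the whole trade-off. For every $r$, learning size-$n$ trees in $r$ rounds of statistical queries has complexity
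\[
n^{\Theta\left(1+(\log n)^{1/r}/r\right)},
\]
with constants that do not depend on $r$. In particular, $(1+o(1))\log\log n/\log\log\log n$ rounds are necessary and sufficient for polynomial time. The algorithm uses the magnitudes of the Fourier coefficients it has seen to guess many variables at once. The lower bound allows arbitrary statistical queries and holds for every constant-bounded product distribution.
\end{abstract}

\section{Introduction}

A small random change in the biases of a product distribution makes any given decision tree easy to learn \cite{KT}. The reason is that the large Fourier coefficients become hereditary: if a product of variables is a useful feature, then all of its subproducts are visibly correlated with the label. A learner can therefore measure some statistics, build new features from those that look promising, and measure again.

Is this layered process part of the problem, or only of the algorithm? For juntas, two layers suffice, one to find the variables and one to fill in the truth table. We show that for decision trees no constant number suffices, whatever statistics are measured. On the other hand, the number needed is exponentially smaller than the length of the features being sought. It is even smaller than the number one gets by doubling their length in every round.

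\subsection{Related work}

The smoothed model is due to Kalai and Teng \cite{KT}. Their algorithm fits Kearns's statistical query (SQ) model \cite{Kearns} and extends features by one variable per round. Kalai, Samorodnitsky and Teng \cite{KST} and Feldman \cite{Feldman} use the same search to learn DNFs, and \cite{KST} also learns trees agnostically. Smoothed juntas are learned by ID3 \cite{BDM}, and can be learned under Markov random fields \cite{CK}. Blanc, Lange, Qiao and Tan \cite{BLQT} show that impurity-based heuristics can fail on smoothed trees. For general trees we know of no earlier polynomial-time algorithm with $o(\log n)$ rounds, and of no lower bound against two rounds. With membership queries in place of statistics, one round is enough; see \cite{BH}.

Rounds of statistical queries have been studied mainly because they correspond to rounds of interaction in locally private learning. Kasiviswanathan et al.\ \cite{KLNRS} constructed a class that can be learned efficiently with interaction but not in one round. Daniely and Feldman \cite{DF} proved one-round lower bounds for distribution-free learning of decision lists and halfspaces, and Dagan and Feldman \cite{DaF} did so for large-margin halfspaces. In a different model, Ren, Wang and Lee \cite{RWL} use layer-by-layer composition of Fourier features to separate networks of logarithmic and constant depth. Their lower bound concerns what shallow networks can approximate.

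\subsection{Main result}

Let $\cP_\mu$ be the product distribution on $\zo^n$ with mean $\mu$, and fix $c\in(0,1/4)$. As in \cite{KT}, a target $f:\zo^n\to\pmo$ and a vector $\bar\mu\in[2c,1-2c]^n$ are chosen first. Then $\mu=\bar\mu+\Delta$, where $\Delta$ is uniform in $[-c,c]^n$. The learner is given $\mu$.

A \emph{query} is a function $\psi:\zo^n\times\pmo\to[-1,1]$ together with a tolerance. A \emph{valid} answer is any number within that tolerance of $\E_{x\sim\cP_\mu}[\psi(x,f(x))]$. An \emph{$r$-round algorithm} submits $r$ batches of queries, each depending on the answers to the earlier batches, and then outputs $h:\zo^n\to\pmo$. Its \emph{error} is $\Pr_{x\sim\cP_\mu}[h(x)\ne f(x)]$. Its \emph{cost} is at most $Q$ if it makes at most $Q$ queries, all of tolerance at least $1/Q$.

\begin{theorem}\label{th:main}
Let $c\in(0,1/4)$. There is a constant $C$ such that the following holds for all sufficiently large $n$, all $r\ge1$ and all $\bar\mu\in[2c,1-2c]^n$. Put
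\[
\kappa=1+\frac{(\log n)^{1/r}}{r}.
\]
\begin{enumerate}[(a)]
\item Algorithm $R$ uses at most $r$ rounds and has cost and running time at most $n^{C\kappa}$. For every decision tree of size at most $n$, with probability at least $1-C/\log\log n$ over $\Delta$, it has error at most $C/\log\log n$ for all valid answers. If it is allowed cost and time $n^{C(\log n)^{1/r}}$, then the error and the failure probability are both at most $1/n$.
\item For every $r$-round algorithm of cost at most $n^{\kappa/C}$, there are a decision tree of size at most $n$ and an oracle giving valid answers, such that the error is at least $1/2-o(1)$ with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

In (b), the probability is over $\Delta$ and the coins of the algorithm and the oracle. The algorithm's running time is unrestricted, and the $o(1)$ terms depend only on $n$ and $c$.

Thus one round costs $n^{\Theta(\log n)}$, two rounds cost $n^{\Theta(\sqrt{\log n})}$, and three cost $n^{\Theta(\sqrt[3]{\log n})}$. The cost is polynomial exactly when $(O(r))^r\ge\log n$, which first happens at
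\[
r=(1+o(1))\,\frac{\log\log n}{\log\log\log n}.
\]
For comparison, running the algorithm of \cite{KT} with longer steps gives the exponent $O(1+(\log n)/r)$. Part (a) extends to trees of any polynomial size by adding dummy variables.

Part (b) also limits gradient methods. For a model with polynomially many parameters and polynomially bounded gradients, computing the population gradient to inverse-polynomial accuracy is one round of polynomial cost. So any method that learns smoothed trees from such gradients, with worst-case errors, needs $(1-o(1))\log\log n/\log\log\log n$ steps, regardless of the architecture.

\subsection{The approach}

Suppose that we seek a feature $U$ with $d=O(\log n)$ variables. Only polynomially many coefficients are large, so in time $n^{O(B)}$ we can try all unions of $B$ features found so far. This is in the spirit of candidate generation for frequent itemsets \cite{AS}. By heredity it reaches $U$ once $B^r\ge d$.

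To gain the further factor of $r$, we look at how large the coefficients are. Given a known feature $T$, guess each new variable $i$ with probability proportional to $\hat f(T\cup\{i\})^2$. If the variables of $U$ cost $h$ bits each under this distribution, then about $B(\log n)/h$ of them can be guessed together. Along a chain of subsets of $U$, these costs nearly telescope to $O(\log n)$. The $r$ rounds use disjoint parts of the chain, so a typical round bears only a $1/r$ share of the total, and it lengthens the features by a factor of about $Br$. The averaging resembles the conditioning argument in correlation rounding \cite{RT}. The telescoping requires that a polynomial is seldom much smaller than its gradient. Kane \cite{Kane} proved this for Gaussian inputs, and we adapt his rotation argument to the measures that arise here.

For the lower bound, we choose nested random sets of variables $V_1\supset\dots\supset V_r$ and place a random junta on $V_r$. A learner who does not yet know $V_j$ sees only the low-degree coefficients of a function of $V_j$, by the usual Parseval argument \cite{BFJKMR}. Those coefficients might give away all the smaller sets at once, and we cannot make them vanish, because the tree is chosen before $\mu$. Instead we cover them with noise. A small partial tree with random labels, which we call a \emph{screen}, has low-degree coefficients whose distribution is almost unchanged by a small shift, even when viewed at superpolynomial precision. With one screen on each set, the learner gets past only one set per round.

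\section{Organization}

Section \ref{sec:prelim} fixes notation. Section \ref{sec:fourier} compares a Fourier coefficient with its one-variable extensions under a random product distribution. Section \ref{sec:alg} presents the algorithm and proves part (a) of Theorem \ref{th:main}. Section \ref{sec:lower} proves part (b), and can be read right after Section \ref{sec:prelim}. Section \ref{sec:conc} lists some questions that remain.

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base 2, $\log^+t=\max(0,\log t)$, and $N=\log n$. Constants may depend on $c$ but on nothing else. Except in Section \ref{sec:fourier}, we assume that $n$ is large in terms of $c$. For a vector $x$ and a set $S\subseteq[n]$, write $x_S=\prod_{i\in S}x_i$.

Call $\mu$ \emph{$c$-bounded} if $\mu\in[c,1-c]^n$. The perturbed vector always is. Inner products of functions, the $L^2$ norm $\|\cdot\|$ and the $L^1$ norm $\|\cdot\|_1$ are taken under $\cP_\mu$. The Euclidean norm of a vector is $|\cdot|$.

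Let $\sigma_i=\sqrt{\mu_i(1-\mu_i)}$ and $z_i=(x_i-\mu_i)/\sigma_i$, so that $|z_i|\le c^{-1/2}$. The products $z_S$ are an orthonormal basis. The Fourier coefficients $\hat f(S)=\langle f,z_S\rangle$ depend on $\mu$, and $\sum_S\hat f(S)^2=\|f\|^2$. We identify a function on $\zo^n$ with its multilinear extension. Its Taylor expansion at $\mu$ gives
\begin{equation}\label{eq:der}
\hat f(S)=\sigma_S\,\partial_Sf(\mu),\qquad\text{where }\partial_S=\prod_{i\in S}\partial_i .
\end{equation}

Every query can be written as $\psi(x,y)=\phi_0(x)+y\phi(x)$ with $|\phi|\le1$. Its exact answer is then $\E[\phi_0]+\langle\phi,f\rangle$, and the first term does not depend on $f$.

\subsection{Decision trees}

A decision tree tests a variable at each internal node and has a label $\pm1$ at each leaf. No variable is tested twice on a path. The size of a tree is its number of leaves, and a tree of depth $k$ computes a polynomial of degree at most $k$. If $\mu$ is $c$-bounded, a random input goes beyond depth $k$ in a tree of size at most $n$ with probability at most $n(1-c)^k$.

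\section{Fourier properties for random product distributions}\label{sec:fourier}

In this section $\mu=\bar\mu+\Delta$ is random. We first quote the heredity property, translated from $\pmo^n$ to $\zo^n$.

\begin{lemma}[{\cite[Lemma 4]{KT}}]\label{lem:KT}
Let $f:\zo^n\to[-1,1]$, $\alpha,\beta>0$ and $d\in\mathbb N$. The probability that there exist $T\subseteq U$ with $|U|\le d$, $|\hat f(U)|\ge\beta$ and $|\hat f(T)|\le\alpha$ is at most $\alpha^{1/2}\beta^{-5/2}c^{-2d}$.
\end{lemma}

We also need to compare $\hat f(T)$ with all of its one-variable extensions together, and here we cannot afford a loss exponential in the degree. Define
\[
\rho(T)=\frac{\sum_{i\notin T}\hat f(T\cup\{i\})^2}{\hat f(T)^2}.
\]
Which sets $U$ matter depends on $\mu$, so the next bound weights $\mu$ by the importance of $U$.

\begin{lemma}\label{lem:ratio}
Let $f$ be multilinear of degree at most $k$, where $k\ge1$. Let $T\subseteq U$, and suppose that $\partial_Uf$ is not the zero polynomial. Then
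\[
\E_\Delta\bigl[\hat f(U)^2\log^+\rho(T)\bigr]\le O(\log 2k)\cdot\E_\Delta\bigl[\hat f(U)^2\bigr].
\]
\end{lemma}

We begin with a version in which derivatives are discounted near the boundary of the cube. Its proof follows Kane \cite[Lemma 9]{Kane}, with points on spheres in place of Gaussians.

\begin{lemma}\label{lem:rotate}
Let $k\ge1$. Let $u\in[-1,1]^n$ have a density proportional to a polynomial $w$ of degree at most $2k$, and let $G:\reals^n\to\reals^p$ be a nonzero polynomial map of degree at most $k$. Then
\[
\E\left[\log^+\frac{\sum_i(1-u_i^2)|\partial_iG(u)|^2}{|G(u)|^2}\right]=O(\log2k).
\]
\end{lemma}

\begin{proof}
Call the fraction $\Lambda(u)$. Since $\log^+\Lambda\le4\log(1+\Lambda^{1/4})$, by Jensen's inequality it is enough to show that $\E[\Lambda^{1/4}]=O(k^2)$. For the rest of the proof $u$ is uniform, so the goal becomes $\E[w\Lambda^{1/4}]=O(k^2)\E[w]$.

Let $(u_i,y_i)$, for $i\in[n]$, be the first two coordinates of independent uniform points on the unit sphere in $\reals^3$. By Archimedes' theorem, $u$ is uniform in the cube. Given $u$, we have $y_i=\sqrt{1-u_i^2}\cos\omega_i$ with independent uniform angles $\omega_i$. Let $v$ be an independent standard Gaussian vector in $\reals^p$, and put
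\[
X=v\cdot\sum_iy_i\,\partial_iG(u),\qquad Z(u,y)=\frac{X}{v\cdot G(u)}.
\]
Given $u$, the second moment of $X$ is $s^2=\Lambda|G|^2/2$, and its fourth moment is $3\E|\sum_iy_i\partial_iG|^4\le9s^4$. By the Paley--Zygmund inequality, $X^2\ge s^2/2$ with probability at least $1/36$. Also $|v\cdot G|\le10|G|$ except with probability at most $1/100$. Hence $\Lambda^{1/4}\le O(1)\E[\,|Z|^{1/2}\mid u]$, and it remains to bound $\E[w|Z|^{1/2}]$.

For each $\theta$, the pair
\[
u_\theta=u\cos\theta+y\sin\theta,\qquad y_\theta=-u\sin\theta+y\cos\theta
\]
has the same law as $(u,y)$. Fix $u,y,v$. The function $F(\theta)=v\cdot G(u_\theta)$ is a trigonometric polynomial of degree at most $k$, almost surely nonzero, and $Z(u_\theta,y_\theta)=F'(\theta)/F(\theta)$. Factoring $e^{\mathrm ik\theta}F$ as a polynomial in $e^{\mathrm i\theta}$ gives
\[
|F'/F|\le k+\sum_\zeta|e^{\mathrm i\theta}-\zeta|^{-1},
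\]
where $\zeta$ runs over at most $2k$ roots. The mean over $\theta$ of $|e^{\mathrm i\theta}-\zeta|^{-1/2}$ is bounded uniformly in $\zeta$. So the mean of $|F'/F|^{1/2}$ is $O(k)$.

Next, $w(u_\theta)$ is a nonnegative trigonometric polynomial of degree at most $2k$. Each of its coefficients is bounded in absolute value by its mean, so its maximum is at most $4k+1$ times its mean. Therefore the mean of $w(u_\theta)|Z(u_\theta,y_\theta)|^{1/2}$ is at most $O(k^2)$ times the mean of $w(u_\theta)$. Taking expectations over $u,y,v$ finishes the proof.
\end{proof}

Multilinearity lets us remove the factors $1-u_i^2$.

\begin{proof}[Proof of Lemma \ref{lem:ratio}]
Put $u=\Delta/c$ and $g(u)=\partial_Tf(\bar\mu+cu)$. This is a nonzero multilinear polynomial, and $\rho(T)\le c^{-2}|\nabla g|^2/g^2$ by (\ref{eq:der}). Also by (\ref{eq:der}), $w(u)=\hat f(U)^2$ is a polynomial of total degree at most $2k$, and of degree at most 2 in each variable. Give $u$ the density proportional to $w$. We must show that $\E\log^+(|\nabla g|^2/g^2)=O(\log2k)$, and we may assume that $g$ is not constant.

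Let $G=\nabla g$ and $b(t)=\log(1/(1-t^2))$. Given $u$, draw an index $I$ with $\Pr[I=i\mid u]=(\partial_ig)^2/|G|^2$. By Jensen's inequality,
\[
\log\frac{|G|^2}{\sum_i(1-u_i^2)(\partial_ig)^2}\le\E[b(u_I)\mid u].
\]
In view of Lemma \ref{lem:rotate} for $g$, it suffices to prove $\E[b(u_I)]=O(\log2k)$. This expectation is finite, being at most $\sum_i\E[b(u_i)]$.

Condition on $I=i$ and on all coordinates other than $t=u_i$. Then $\partial_ig$ is a nonzero constant, so $t$ has a density $q(t)$ proportional to $w(t)/|G(t)|^2$. The vector $G(t)$ is affine in $t$, with slope $H=\partial_iG$. Let $\delta(t)=\min(1,|G(t)|/|H|)$, and take an interval in $[-1,1]$ of length $\delta(t)$ that contains $t$. On this interval $|G|\le2|G(t)|$. The average of $w$ over it is $\Omega(w(t))$, since $w$ is nonnegative and has degree at most 2. The interval has probability at most 1, and so $q(t)=O(1/\delta(t))$.

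The relative entropy of $q$ with respect to the probability density proportional to $(1-t^2)^{-3/4}$ is nonnegative. This gives the first inequality in
\begin{align*}
\tfrac34\E[b(t)]&\le\E[\log q(t)]+O(1)\le\E\left[\log^+\frac{|H|}{|G(t)|}\right]+O(1)\\
&\le\tfrac12\E\left[\log^+\frac{(1-t^2)|H|^2}{|G(t)|^2}\right]+\tfrac12\E[b(t)]+O(1).
\end{align*}
Removing the conditioning and rearranging, we get
\[
\E[b(u_I)]\le2\E\left[\log^+\frac{\sum_i(1-u_i^2)|\partial_iG|^2}{|G|^2}\right]+O(1).
\]
This is $O(\log2k)$ by Lemma \ref{lem:rotate} for $G$.
\end{proof}

\section{Algorithm}\label{sec:alg}

We use the parameters
\[
d=\lceil3N/c\rceil,\qquad\beta=2^{-d}/n,\qquad\alpha=\beta^5c^{4d}/n^4,\qquad\tau=\alpha/(4n).
\]
The last three are inverse polynomial in $n$. To \emph{measure} a set $S$ of size at most $d+1$, we ask the query $c^{(d+1)/2}yz_S(x)$ with tolerance $c^{(d+1)/2}\tau/2$. Rescaling the answer gives an estimate $e(S)$ within $\tau/2$ of $\hat f(S)$. Estimates are stored, and no set is measured twice.

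\begin{center}
\fbox{\parbox{5.7in}{
Algorithm $R$.

Inputs: $\mu$, the number of rounds $r$, and an integer $B\ge2$.
\begin{enumerate}
\item Let $\cS:=\emptyset$. Sets in $\cS$ are called \emph{kept}.
\item For $j=1,\dots,r$:
\begin{enumerate}
\item If $j=1$, the candidates are all sets of size at most $\min(B,d)$.
\item If $j>1$, then for each $T\in\cS$ and $i\notin T$ let
\[
\pi_T(i):=\frac{e(T\cup\{i\})^2}{\sum_{i'\notin T}e(T\cup\{i'\})^2}\qquad(\text{with }0/0=0).
\]
The candidates are the sets $S$ of size at most $d$ such that

(i) $S$ is a union of at most $B$ kept sets, or

(ii) $\prod_{i\in S\setminus T}\pi_T(i)\ge n^{-B}$ for some kept $T$.
\item In one batch, measure $S$ and $S\cup\{i\}$ for all candidates $S$ and all $i\in[n]$.
\item Add to $\cS$ every candidate with $|e(S)|\ge\alpha/2$.
\end{enumerate}
\item Output $h=\sgn\bigl(\sum_{S\in\cS}e(S)z_S\bigr)$.
\end{enumerate}
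}}
\end{center}

Call $U$ \emph{heavy} if $|U|\le d$ and $|\hat f(U)|\ge\beta$. The following standard fact (compare \cite[Lemma 5]{KT}) says that only heavy sets matter. We prove it at the end of the section.

\begin{lemma}\label{lem:heavy}
If $f$ has a decision tree of size at most $n$ and $\mu$ is $c$-bounded, then $\sum_{U\text{ not heavy}}\hat f(U)^2\le2/n^2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}(a)]
We may assume $r\le\lceil\log N\rceil$, since both bounds are already polynomial at this value of $r$.

Cut the tree at a depth $k=O(N)$, labeling the new leaves arbitrarily by $\pm1$, so that under every $c$-bounded $\mu$ its value changes with probability at most $c^{(d+1)/2}\tau/4\le n^{-2}$. Every estimate is within $\tau$ of the corresponding coefficient of the new tree. So, at the price of an extra error $n^{-2}$, we assume that $f$ has depth at most $k$ and that $|e(S)-\hat f(S)|\le\tau$ for all measured $S$.

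\medskip\noindent\emph{Cost.}
Kept sets have $|\hat f(S)|\ge\alpha/4$, so $|\cS|\le16/\alpha^2$. Rule (i) therefore gives $n^{O(B)}$ candidates. For a fixed $T$, the products $\prod_{i\in S'}\pi_T(i)$ over all $S'\subseteq[n]\setminus T$ add up to $\prod_i(1+\pi_T(i))<3$. At most $3n^B$ of them reach $n^{-B}$. These $S'$ form a family closed under subsets, so they can be listed by depth-first search. Rule (ii) thus gives at most $3n^B2^d$ candidates for each $T$. The cost and the running time are $n^{O(B)}$.

\medskip\noindent\emph{Error.}
By Lemma \ref{lem:KT}, except with probability $n^{-2}$,
\begin{equation}\label{eq:hered}
|\hat f(T)|>\alpha\quad\text{for every subset $T$ of a heavy set.}
\end{equation}
In that case each such $T$ is kept as soon as it is a candidate. The error of $h$ is at most
\begin{equation}\label{eq:err}
\Bigl\|f-\sum_{S\in\cS}e(S)z_S\Bigr\|^2\le|\cS|\tau^2+\sum_{U\notin\cS}\hat f(U)^2\le\frac3{n^2}+\sum_{\text{heavy }U\notin\cS}\hat f(U)^2.
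\end{equation}
Under (\ref{eq:hered}), rule (i) alone ensures that after round $j$ every subset of size at most $B^j$ of a heavy set is kept. The choice $B=\lceil d^{1/r}\rceil$ now proves the last sentence of (a). It also proves all of (a) for $r=1$, so assume $r\ge2$.

\medskip\noindent\emph{Parameters.}
Let $L=(\log N)^3$, and let $K\ge1$ be a constant with $3d+L+2+2\log(1/\alpha)\le KN$. Run the algorithm with
\[
B=\left\lceil200K\left(1+\frac{(2d)^{1/r}}r\right)\right\rceil=O(\kappa).
\]
Let $t$ be the least positive integer with $B^t\ge L$, and put $P=B^t$ and $M=\lceil2d/P\rceil$. We have
\begin{equation}\label{eq:t}
t\le r-1\qquad\text{and}\qquad r^{t+1}\le4^r.
\end{equation}
Indeed, if $r\le\sqrt{\log N}$, then $B\ge2^{\sqrt{\log N}}/\sqrt{\log N}\ge L$, so $t=1$. Otherwise $r$ is large and $t\le1+\log L\le1+6\log r$.

For a set $U$ with $\partial_Uf\ne0$, let $Y(U)$ be the sum, over $0\le m<\min(M,|U|)$, of the average of $\log^+\rho(T)$ over the $m$-subsets $T$ of $U$. Call $U$ \emph{regular} if $Y(U)\le ML$. By Lemma \ref{lem:ratio} and Parseval's identity,
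\[
\E_\Delta\Bigl[\sum_U\hat f(U)^2\,Y(U)\Bigr]=O(M\log N).
\]
So, except with probability $O(1/\log N)$, the sum of $\hat f(U)^2$ over irregular sets is at most $1/\log N$. By (\ref{eq:err}), it remains to show that under (\ref{eq:hered}) every regular heavy set is kept. Fix such a set $U$, and let $M'=\min(M,|U|)$.

\medskip\noindent\emph{Code lengths.}
For $T\subsetneq U$ and $i\in U\setminus T$, define the \emph{length}
\[
\ell(i\mid T)=2+\log\frac{\sum_{i'\notin T}\hat f(T\cup\{i'\})^2}{\hat f(T\cup\{i\})^2}\ \ge2.
\]
If $T$ is kept, then $\pi_T(i)\ge2^{-\ell(i\mid T)}$. This is because $|\hat f(T\cup\{i\})|\ge\alpha\ge4\sqrt n\,\tau$, so the estimation errors multiply the numerator of $\pi_T(i)$ by at least $(3/4)^2$ and the denominator by at most $(5/4)^2$. Hence rule (ii) proposes every $S\subseteq U$ for which $S\setminus T$ has total length at most $BN$.

Let $h(T)$ be the average of $\ell(i\mid T)$ over $i\in U\setminus T$, and let $h_m$ be the average of $h(T)$ over the $m$-subsets of $U$. Note that
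\[
\ell(i\mid T)=2+\log\rho(T)+\log\hat f(T)^2-\log\hat f(T\cup\{i\})^2.
\]
Sum this along the first $M'$ steps of a random ordering of $U$, and take expectations. The last two terms telescope, and we obtain
\begin{equation}\label{eq:budget}
\sum_{m<M'}h_m\le2M+Y(U)+2\log(1/\alpha)\le KN.
\end{equation}
Here we used $M(L+2)\le(2d/L+1)(L+2)\le3d+L+2$.

\medskip\noindent\emph{Growth.}
We construct integers $m_1<m_2<\cdots$ with the following property: after round $j$, for every $m\le\min(m_j,|U|)$, at least half of the $m$-subsets of $U$ are kept. We start with $m_1=B$ and stop as soon as $m_j\ge M'$.

Suppose $m_j<M'$, and let $A_j=\sum_{m_j/2<m\le m_j}h_m$. Some $m$ in this range has $h_m\le2A_j/m_j$. Fewer than half of the $m$-subsets $T$ have $h(T)>2h_m$, so there is a kept $T$ with $h(T)\le4A_j/m_j$. Put
\begin{equation}\label{eq:next}
m_{j+1}=\left\lfloor\frac{BNm_j}{8A_j}\right\rfloor,\qquad\text{so that}\qquad m_{j+1}\,h(T)\le BN/2.
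\end{equation}
If $S$ is a random subset of $U$ of any given size at most $m_{j+1}$, then the expected total length of $S\setminus T$ is at most $BN/2$. By Markov's inequality, at least half of these sets are candidates in round $j+1$. This is the required property.

By (\ref{eq:budget}), $A_j\le KN$. Since $B\ge32K$, it follows that $m_{j+1}\ge BNm_j/(16A_j)\ge2m_j$. The ranges defining the $A_j$ are therefore disjoint, and (\ref{eq:budget}) gives the stronger bound $\sum_jA_j\le KN$.

Let $a=r-t-1\ge0$. If the construction reaches $m_{a+1}$, then the inequality of arithmetic and geometric means gives
\[
m_{a+1}\ge B\prod_{j=1}^a\frac{BN}{16A_j}\ge B\left(\frac{Ba}{16K}\right)^a,
\]
where $0^0=1$. By (\ref{eq:t}), $a^a\ge a!\ge r!/r^{t+1}\ge(r/4e)^r$. Thus $Pm_{a+1}\ge(Br/(64eK))^r\ge2d$, and so $m_{a+1}\ge M$. We conclude that the construction stops at some $j\le r-t$.

\medskip\noindent\emph{The last rounds.}
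We claim that after this round $j$, the set $U$ is a union of at most $P$ kept sets. If $m_j\ge|U|$, then $U$ itself is kept. Otherwise $m_j\ge M\ge2d/P$. If $j=1$, cut $U$ into at most $\lceil P/2\rceil$ pieces of size at most $B$.

If $j>1$, let $T$ be the set used to define $m_j$. By (\ref{eq:next}), the total length of $U\setminus T$ is at most $dBN/(2m_j)\le BNP/4$. List its elements and cut the list greedily into runs, starting a new run whenever the length of the current one would exceed $BN$. Any two consecutive runs have total length more than $BN$, so there are at most $P/2+1$ runs. Each run is either a singleton, kept in round 1, or a candidate in round $j$. Together with $T$, this makes at most $P$ kept sets, as claimed.

In each later round, rule (i) merges the pieces in groups of $B$. Since $P=B^t$ and $j+t\le r$, the set $U$ is kept.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:heavy}]
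Replace each internal node at depth $d$ by a leaf labeled 0, and call the resulting function $g$. Then $\|f-g\|^2\le n(1-c)^d\le n^{-2}$. Every set with $\hat g(S)\ne0$ is contained in the variable set of one of at most $2^d$ paths of length at most $d$. So there are at most $4^d$ such sets, and those that are not heavy contribute at most $4^d\beta^2=n^{-2}$. The sets with $\hat g(S)=0$ contribute at most $\|f-g\|^2$.
\end{proof}

\section{Lower bound}\label{sec:lower}

We construct one distribution on trees, depending only on $n$, $r$ and $c$, that is hard for every $c$-bounded $\mu$. Put $\eta=2^{-N^2}$, and fix an integer $C_1\ge256$ with $(1-2c)^{C_1/4-2}\le2^{-34}$.

\subsection{Screens}

A screen is built on an ordered set $V$ of $v$ variables. It has positive integer parameters $m,D,\ell$ that satisfy
\begin{equation}\label{eq:screen}
v\ge N^{10},\qquad v^m\le2^D,\qquad D\le N,\qquad\ell\le N.
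\end{equation}
The first $a=C_1D$ variables of $V$ form the \emph{address}. They are followed by $m+1$ disjoint \emph{blocks} of $\lceil N^3\rceil$ variables each.

Fix a $32D\times a$ matrix $H$ over $\mathbb F_2$ in which every nonempty sum of rows has weight at least $a/4$. A random matrix fails with probability at most $2^{32D}e^{-a/8}<1$, so one exists. The \emph{syndrome} of an input is $H$ times its vector of address bits.

A \emph{type} consists of a set $T\subseteq V$ with $|T|\le m$, an assignment to $T$, and a prefix $E$, of length at least $\ell$, of a block disjoint from $T$. The \emph{subcube} of the type is the set of inputs that agree with the assignment and equal 1 on $E$. There are at most $(2v+1)^m(m+1)\lceil N^3\rceil\le2^{3D}$ types. Assign a type to each $y\in\mathbb F_2^{32D}$ by a fixed rule, so that every type is used at least $2^{29D}$ times. The \emph{cell} $C_y$ is the set of inputs that have syndrome $y$ and lie in the subcube of the type of $y$. Cells are disjoint. For a vector of signs $\xi=(\xi_y)$, put
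\[
Z_\xi=\sum_y\xi_y\one_{C_y},\qquad J=1-\sum_y\one_{C_y}.
\]

If $F$ has a tree of size $s$, then $Z_\xi+JF$ has a tree of size at most
\begin{equation}\label{eq:size}
2^a(m+\lceil N^3\rceil+1)\,s\le2^{(C_1+1)D}s.
\end{equation}
This tree reads the address and then tests the conditions of the subcube one at a time. It outputs $\xi_y$ if they all hold, and passes to $F$ at the first failure. Repeated tests are pruned.

Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $m$ in the variables $V$. The next lemma says that, as seen through $\Pi$, adding a small function to a random screen just produces another random screen. Its proof comes after that of the theorem.

\begin{lemma}\label{lem:screen}
Let $\mu$ be $c$-bounded. Suppose that in every block the first $\ell$ variables all equal 1 with probability at least $w>0$. Let $g:\zo^n\to\reals$ satisfy $\|g\|_1\le2^{-33D}w$. Then there is a random pair $(\xi,\xi')$, each member of which is uniformly distributed, such that with probability at least $1-2^{-D}$,
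\[
\|\Pi(Z_\xi+g-Z_{\xi'})\|\le\eta.
\]
\end{lemma}

Behind the screens we put a random junta, which cannot be predicted from a short description.

\begin{lemma}\label{lem:count}
Let $\mu$ be $c$-bounded, and let $F$ be a uniformly random $\pm1$-valued function of $\lfloor N/2\rfloor$ fixed variables. Fix a family of at most $\exp(n^{c/10})$ functions $h:\zo^n\to[-1,1]$. With probability $1-o(1)$, all of them satisfy $|\langle h,F\rangle|\le n^{-c/10}$.
\end{lemma}

\begin{proof}
Each assignment to the variables has probability at most $(1-c)^{\lfloor N/2\rfloor}\le n^{-c/2}$. So $\langle h,F\rangle$ is a weighted sum of independent signs, and the squared weights add up to at most $n^{-c/2}$. By Hoeffding's inequality, a given $h$ fails with probability at most $2\exp(-n^{3c/10}/2)$. Take a union bound.
\end{proof}

\subsection{One screen per round}

\begin{proof}[Proof of Theorem \ref{th:main}(b)]
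It is enough to give a distribution on trees such that, for each $c$-bounded $\mu$, some valid oracle forces error $1/2-o(1)$ with probability $1-o(1)$, uniformly in $\mu$. Averaging over $\Delta$ then yields a single tree.

Let $C_2=\lceil36/c\rceil$. Choose a constant $\gamma>0$ so small that
\[
(C_1+1)\gamma\le1/2,\qquad C_2\gamma\log(1/c)\le c/6,
\]
and a set of size $\lfloor N/2\rfloor$ has at most $n^{c/20}$ subsets of size at most $\gamma N$. Put $b=N^{1/r}/2$.

Suppose first that $b<4r/\gamma$. Then $\kappa=O(1)$, and we need only defeat cost $Q=n^{c/20}$. Take the junta of Lemma \ref{lem:count}, and round every exact answer toward zero to a multiple of $1/Q$. For fixed coins, the algorithm has at most $(2Q+1)^Q$ possible outputs, and the lemma applies.

From now on $b\ge4r/\gamma$, which implies $r\le\log N$.

\medskip\noindent\emph{The trees.}
Let $D=\lfloor\gamma N/r\rfloor$ and $Q=2^{Db/20}$. Since $\kappa\le3b/r$, we have $n^{\gamma\kappa/120}\le Q\le2^{N^2/40}$. We will defeat cost $Q$. Put $a_j=N/b^j$ and $v_0=n$, and let
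\[
v_j=\lfloor2^{a_j}\rfloor,\quad m_j=\lfloor D/a_j\rfloor\quad(1\le j<r),\qquad v_r=\lfloor N/2\rfloor,\quad m_r=D.
\]
Let $\ell_j=jC_2D$, which is at most $N$ for $j\le r$. Observe that $D/a_1\ge2$ and
\[
a_{r-1}=2^rb=2^{r-1+(\log N)/r}\ge2^{2\sqrt{\log N}-1}\ge11\log N.
\]
So $(v_j,m_j,D,\ell_j)$ satisfies (\ref{eq:screen}) for $1\le j<r$. Moreover, for $1\le j\le r$ we have $v_j/v_{j-1}\le2^{-a_{j-1}/2}$ and $m_ja_{j-1}\ge Db/2$. Hence
\begin{equation}\label{eq:rare}
(v_j/v_{j-1})^{m_j}\le Q^{-5}.
\end{equation}

Let $V_0=[n]$, and let $V_j$ be a uniformly random ordered subset of $V_{j-1}$ of size $v_j$. For $j<r$, build a screen on $V_j$ with parameters $m_j,D,\ell_j$ and independent uniform signs. Call its two functions $Z_j$ and $J_j$. Let $f_r$ be a uniformly random $\pm1$-valued function of the variables $V_r$, and define
\[
f_j=Z_j+J_jf_{j+1}\quad(1\le j<r),\qquad f=f_1.
\]
By (\ref{eq:size}), $f$ has a tree of size at most $2^{(C_1+1)Dr}2^{N/2}\le n$. Its distribution does not involve $\mu$.

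\medskip\noindent\emph{A coupling.}
Fix a $c$-bounded $\mu$. Let $\Pi_j$ project onto polynomials of degree at most $m_j$ in the variables $V_j$. We generate the signs of the screens in a particular way, together with auxiliary functions $Z'_r,\dots,Z'_1$.

First draw $V_1,\dots,V_r$ and $f_r$. Obtain $Z'_r$ from $\Pi_rf_r$ by rounding each of its at most $n^{c/20}$ Fourier coefficients toward zero, to a multiple of $\eta/n$. Then, for $j=r-1,\dots,1$, apply Lemma \ref{lem:screen} to the $j$th screen with $g=J_jZ'_{j+1}$, using fresh randomness. (If its hypothesis holds for no $w$, take $\xi=\xi'$ uniform.) Set $Z_j=Z_\xi$ and $Z'_j=Z_{\xi'}$. This step depends only on $V_j$ and $Z'_{j+1}$. Each of $\xi,\xi'$ is uniform given everything drawn earlier, so $f$ has the distribution described above.

Define
\[
F_j=Z_j+J_jZ'_{j+1}-Z'_j\quad(1\le j<r),\qquad F_r=f_r-Z'_r.
\]
The function $F_j$ depends only on the variables in $V_j$, and $\|F_j\|\le3$. We claim that with probability $1-o(1)$,
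\begin{equation}\label{eq:masked}
\|\Pi_jF_j\|\le\eta\qquad\text{for all }j\le r.
\end{equation}

For $j=r$ this always holds. For the other $j$, let $\lambda=\frac1n\sum_i\log(1/\mu_i)$, so that $c\le\lambda\le\log(1/c)$. The first $\ell_j$ variables of a block of screen $j$ form a uniformly random subset $E$ of $[n]$. By Hoeffding's inequality for sampling without replacement,
\begin{equation}\label{eq:mass}
2^{-\lambda\ell_j-D}\le\mu_E\le2^{-\lambda\ell_j+D}
\end{equation}
except with probability $2\exp(-\Omega(D^2/N))$. Since $D=\Omega(N/\log N)$, this holds for all blocks of all screens with probability $1-o(1)$. In that case the cells of screen $j$ have total probability at most $(m_j+1)2^{D-\lambda\ell_j}\le2^{2D-\lambda\ell_j}$.

Each Fourier coefficient of $f_r$ has second moment at most the largest probability of an assignment to $V_r$, which is at most $n^{-c/2}$. By Markov's inequality, with probability $1-o(1)$ we have $\|Z'_r\|\le\|\Pi_rf_r\|\le n^{-c/5}\le2^{-\lambda\ell_r}$.

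On these two events, $\|Z'_j\|_1\le2^{2D-\lambda\ell_j}$ for every $j\le r$, whatever the signs are. Since $\lambda C_2\ge36$, we get
\[
\|J_jZ'_{j+1}\|_1\le2^{-33D}\cdot2^{-\lambda\ell_j-D}\qquad(1\le j<r).
\]
By (\ref{eq:mass}), Lemma \ref{lem:screen} then applies at every level. Its conclusion fails at some level with probability at most $r2^{-D}$. This proves (\ref{eq:masked}).

\medskip\noindent\emph{The oracle.}
Write $J_{<j}=J_1\cdots J_{j-1}$, and let
\[
g_j=\sum_{i<j}J_{<i}Z_i+J_{<j}Z'_j.
\]
Then $g_{j+1}-g_j=J_{<j}F_j$ for $j<r$, and $f-g_r=J_{<r}F_r$. Hence
\begin{equation}\label{eq:tele}
f-g_j=\sum_{i=j}^rJ_{<i}F_i.
\end{equation}
Consider the \emph{simulated run}, in which a query $\phi_0(x)+y\phi(x)$ in round $j$ receives the answer $\E[\phi_0]+\langle\phi,g_j\rangle$. We may assume that the algorithm obeys its cost bound whatever answers it gets. We show that with probability $1-o(1)$ all these answers are valid.

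Let $j<r$, and condition on $V_1,\dots,V_r$. The signs of $Z'_j$ are uniform, and the pairs $(Z_i,Z'_i)$ with $i<j$ are generated from $Z'_j$ using only $V_1,\dots,V_{j-1}$. So the conditional law of $(g_1,\dots,g_j)$ depends only on $V_1,\dots,V_j$.

Now let $\phi$ come from a query in any round $j\le r$, and let $i\ge j$. The query is determined by $g_1,\dots,g_{j-1}$ and the algorithm's coins. By the previous paragraph, $\phi'=\phi J_{<i}$ is independent of $V_i$ given $V_1,\dots,V_{i-1}$. A fixed set $S$ lies in $V_i$ with conditional probability at most $(v_i/v_{i-1})^{|S|}$. Since $\|\phi'\|\le1$, (\ref{eq:rare}) gives
\[
\E\Bigl[\sum_{S\subseteq V_i,\ |S|>m_i}\widehat{\phi'}(S)^2\Bigr]\le Q^{-5}.
\]
There are at most $r^2Q$ choices of a round, a query in it, and an index $i$. So, except with probability $r^2/Q=o(1)$, all these sums are at most $Q^{-3}$. The spectrum of $F_i$ consists of subsets of $V_i$. Splitting it at degree $m_i$ and using (\ref{eq:masked}), we get $|\langle\phi',F_i\rangle|\le\eta+3Q^{-3/2}$. By (\ref{eq:tele}),
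\[
|\langle\phi,f-g_j\rangle|\le r(\eta+3Q^{-3/2})\le1/Q,
\]
as required.

The actual oracle draws the auxiliary variables from their conditional law given $f$. It gives the simulated answer when that is valid, and the exact answer otherwise. It is always valid, and with probability $1-o(1)$ it produces the simulated run.

\medskip\noindent\emph{The hypothesis.}
Fix the sets $V_j$, the algorithm's coins, and the fresh randomness used in the coupling. The function $f_r$ is still uniformly random. The output $h$ of the simulated run depends on $f_r$ only through $Z'_r$, which takes at most $(2n/\eta+1)^{n^{c/20}}\le\exp(n^{c/10})$ values. By Lemma \ref{lem:count}, with probability $1-o(1)$ we have $|\langle hJ_{<r},f_r\rangle|\le n^{-c/10}$. Finally, $f=J_{<r}f_r$ outside the cells, whose total probability under (\ref{eq:mass}) is at most $r2^{-34D}$. Hence $|\langle h,f\rangle|=o(1)$, and the error is at least $1/2-o(1)$.
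\end{proof}

We return to the lemma on screens. The plan is to approximate $\Pi g$ greedily, as in matching pursuit \cite{MZ}, by changing one sign at a time. Each change is concealed in a large group of random signs.

\begin{proof}[Proof of Lemma \ref{lem:screen}]
By Cauchy--Schwarz, every $h$ in the range of $\Pi$ has $\max|h|\le((v+1)/c)^{m/2}\|h\|\le2^D\|h\|$. Since $\|\Pi\phi\|^2=\langle\phi,\Pi\phi\rangle$, it follows that
\begin{equation}\label{eq:L1}
\|\Pi\phi\|\le2^D\|\phi\|_1\qquad\text{for every function }\phi.
\end{equation}
In particular, $\|\Pi g\|\le2^{-32D}w$.

\medskip\noindent\emph{One step.}
Let $h$ be in the range of $\Pi$, with $\eta\le\|h\|\le2^{-32D}w$. We claim that there are a type and a sign $s$ such that every cell $C_y$ of that type satisfies
\begin{equation}\label{eq:step}
\|h-2s\,\Pi\one_{C_y}\|\le(1-2^{-8D})\|h\|.
\end{equation}

Write $h=\sum_Uh_Ux_U$ in the monomial basis, and let $W=\sum_U|h_U|\ge\|h\|$. Choose $T$ to maximize $|h_T|(4v)^{|T|}$. Then $|T|\le m$, and $|h_U|\le|h_T|(4v)^{|T|-|U|}$ for all $U$. Since $(1+1/(4v))^v<3/2$, we get
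\begin{equation}\label{eq:lead}
W\le2(4v)^m|h_T|,\qquad\text{and}\qquad|\partial_Th|\ge|h_T|/2\ \text{ everywhere on }[0,1]^V.
\end{equation}

Some block is disjoint from $T$. Let $\theta=2^{27D}\|h\|$, and let $E$ be the shortest prefix of this block with $\mu_E\le\theta$. It exists because $\theta\ge\eta\ge(1-c)^{N^3}$. It is longer than $\ell$ because $\theta<w$. By minimality, $\mu_E\ge c\theta$.

Substitute 1 for the variables in $E$, and $\mu_i$ for each variable $x_i$ outside $T\cup E$. The value of $\partial_Th$ is then a signed sum of the values of $h$ at the $2^{|T|}$ assignments to $T$. By (\ref{eq:lead}), one of these assignments completes a type whose subcube $\Gamma$ satisfies
\[
\bigl|\E[h\mid\Gamma]\bigr|\ge2^{-m-1}|h_T|\ge\frac{W}{4(8v)^m}\ge2\cdot2^{-2D}W.
\]
Let $s$ be the sign of $\E[h\mid\Gamma]$, and put $p=2^{-32D}\Pr[\Gamma]$. Since $c^{m+1}\ge v^{-m}\ge2^{-D}$,
\begin{equation}\label{eq:p}
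2^{-6D}\|h\|\le p\le2^{-5D}\|h\|.
\end{equation}

Let $C_y$ be a cell of this type. The indicator of syndrome $y$ is $2^{-32D}$ times a sum of $2^{32D}$ signed parities. One of these is the constant 1, and each of the others involves at least $a/4$ address variables. If $|U|\le m$, then at least $a/4-2m$ of those variables lie outside $T\cup E\cup U$. Each of them contributes a factor $|1-2\mu_i|\le1-2c$ to the conditional expectation, given $\Gamma$, of $x_U$ times the parity. As $m\le D$, the choice of $C_1$ gives
\[
\bigl|\langle x_U,\one_{C_y}\rangle-p\E[x_U\mid\Gamma]\bigr|\le p\,2^{32D}(1-2c)^{a/4-2m}\le2^{-2D}p.
\]
Summing over the monomials of $h$ yields $s\langle h,\one_{C_y}\rangle\ge2^{-2D}pW\ge2^{-2D}p\|h\|$. The case $U=\emptyset$ yields $\Pr[C_y]\le2p$, so $\|\Pi\one_{C_y}\|\le2^{D+1}p$ by (\ref{eq:L1}). Using (\ref{eq:p}),
\begin{align*}
\|h-2s\,\Pi\one_{C_y}\|^2&\le\|h\|^2-4\cdot2^{-2D}p\|h\|+16\cdot2^{2D}p^2\\
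&\le\|h\|^2-2\cdot2^{-2D}p\|h\|\le(1-2\cdot2^{-8D})\|h\|^2.
\end{align*}
This proves (\ref{eq:step}).

\medskip\noindent\emph{Concealing a step.}
Let $G=2^{20D}$. Two uniform vectors in $\pmo^G$ can be coupled so that, with probability at least $1-G^{-1/2}$, the second is obtained from the first by changing one entry from $-s$ to $s$. Indeed, if $X$ is binomial with parameters $G$ and $1/2$, the total variation distance between $X$ and $X+1$ is $\max_j\Pr[X=j]\le G^{-1/2}$. So there is a copy $X'$ of $X$ that equals $X+1$ except with that probability. Take a uniformly random order of the coordinates. Put $s$ in the first $X$ places of one vector and in the first $X'$ places of the other, and put $-s$ elsewhere.

\medskip\noindent\emph{Iteration.}
Start with $h=\Pi g$ and with no signs assigned. While $\|h\|>\eta$, take the type and the sign $s$ from (\ref{eq:step}). Choose $G$ unassigned cells of that type, and assign $\xi$ and $\xi'$ on them by the coupling just described. If the coupling fails, stop. Otherwise the two assignments differ at a single cell $C_y$, and we replace $h$ by $h-2s\,\Pi\one_{C_y}$. At the end, give each remaining cell an independent uniform sign, the same in $\xi$ and $\xi'$.

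Since $\|\Pi g\|\le1$ and $\exp(-2^D)\le\eta$, there are at most $2^{9D}$ steps. They use at most $2^{29D}$ cells, so no type runs out. Some step fails with probability at most $2^{9D}G^{-1/2}=2^{-D}$. If none fails, the final $h$ equals $\Pi(Z_\xi+g-Z_{\xi'})$ and has norm at most $\eta$. Lastly, each group of entries of $\xi$ is uniform given everything that happened before it was assigned. Hence $\xi$ is uniform, and the same holds for $\xi'$.
\end{proof}

\section{Conclusions}\label{sec:conc}

Smoothing makes the features of a decision tree discoverable, but statistics cannot reveal them all at once. We have determined the price of each number of rounds, up to a constant factor in the exponent.

Three questions remain. First, when the error and the failure probability must be inverse polynomial, our two exponents differ by a factor of $O(r)$. They still match for every fixed $r$, but the number of rounds needed for polynomial time is only located between $\Omega(\log\log n/\log\log\log n)$ and $O(\log\log n)$. Second, our hard trees have size at most $n$ but polylogarithmic depth, because the screens use long conjunctions to produce very fine noise. We do not know whether trees of depth $O(\log n)$ need as many rounds. Third, the lower bound applies to DNFs, since they include decision trees. It would be interesting to know whether the trade-off for smoothed DNFs is exactly the same.

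\end{document}
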